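# When Do Ranks Determine the Latent Gaussian Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal Bayesian optimisation keeps only the ranks of inputs and outputs, and learns latent metrics in which the objective looks like a sample of a stationary Gaussian process. We ask whether the ranks determine these metrics. For a Matérn prior of smoothness ν with one input, the answer changes exactly at the exponential kernel. If ν < 1/2, any increasing warpings that carry one typical sample path to another are affine. If ν ≥ 1/2, every smooth output warping can be hidden by an input warping. With two or more inputs, the warpings must be affine for every ν ≠ 1. The uniqueness results allow arbitrary homeomorphisms, which may depend on the path.

## 1 Introduction

We consider a black-box objective $G$ on a box of $\mathbb R^d$, modelled as
$$\gamma^y(G(x))=f\big(\gamma^1(x_1),\dots,\gamma^d(x_d)\big),$$
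where $f$ is a sample path of a stationary Gaussian process (GP) and the maps $\gamma$ are unknown and increasing. This is the continuum form of the model of Picheny, Vakili and Artemev (2019). Earlier warped GPs transform the output (Snelson et al., 2004) or the input (Snoek et al., 2014) within a parametric family. The ordinal model transforms both freely, so that only ranks remain.

Its acquisition functions and its regret are computed from $f$, so it matters whether the ranks determine $f$. If one objective can be warped into two different typical sample paths, no amount of data will rule either out.

Related identification results keep one of the metrics or assume smooth warpings. Anderes and Chatterjee (2009) recover a smooth planar deformation from the values of one rough field. Excursion sets, which ignore the output metric, have been used to identify smooth deformations (Fournier, 2017) and anisotropy (Azaïs et al., 2025).

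With one input, the closest result is due to Das et al. (2023). For fractional Brownian motion (fBm) of index below 1/2, they recover the input metric from level crossings, given the output metric. For Brownian motion, the Dambis–Dubins–Schwarz theorem lets a time change absorb a change of output metric; see also Warren and Yor (1998). For other indices there are absolute continuity criteria for added drifts (Han and Schied, 2023), but we know of none for a change of both metrics.

In this work both metrics are unknown. For the Matérn prior of smoothness $\nu$ we obtain the following answers.

| Do the ranks determine $f$ up to affine maps? | $\nu<1/2$ | $\nu\ge1/2$ |
|---|---|---|
| $d=1$ | Yes (Theorem 2) | No (Theorem 1) |
| $d\ge2$ | Yes (Theorem 3) | Yes if $\nu\ne1$ (Theorem 3) |

The case $d\ge2$, $\nu=1$ is left open.

The threshold has a simple heuristic explanation. Once the input warping has restored the local variance, a nonlinear output warping leaves a skewness of order $\delta^\nu$ at scale $\delta$. One path measures this skewness with an error of order $\delta^{1/2}$.

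## 2 Model

### 2.1 Definitions and main hypothesis

Let $\mathbb P$ be the law on $C(\mathbb R^d)$ of the centred stationary GP with spectral density $c(1+|\xi|^2)^{-\nu-d/2}$. The variance and lengthscale play no role, and we choose $c$ as convenient.

An **ordinal equivalence** from $f$ to $g$ on an open box $Q=\prod I_i$ consists of continuous, strictly increasing maps $\psi_i$ on $I_i$ and $\phi$ on $f(Q)$ such that, with $\psi=(\psi_1,\dots,\psi_d)$,
$$g\circ\psi=\phi\circ f\quad\text{on }Q.\tag{1}$$

Suppose that $(s_j)$ and $(s_j')$ are dense sequences in two bounded boxes, ordered alike in each coordinate, and that $(f(s_j))$ and $(g(s_j'))$ are ordered alike. Order isomorphisms between dense subsets of intervals extend to homeomorphisms, so (1) holds. Thus (1) says that two latent functions explain the same noiseless ranks on a dense design.

The equivalence is **trivial** if $\psi(s)=rs+s_0$ and $\phi(a)=r^\nu a+a_0$ for some $r>0$. For $d\le3$, the factor $r$ cannot be identified even among affine warpings (Zhang, 2004).

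The prior is **rigid** if there is a set $\Omega$ with $\mathbb P(\Omega)=1$ such that every ordinal equivalence between elements of $\Omega$, on every box, is trivial. In the proofs of rigidity, $\Omega$ is the set on which all the almost sure statements below hold.

### 2.2 Gaussian tools

Paths are locally $C^\beta$ for all $\beta<\nu$. The Cameron–Martin space is the Sobolev space $H^{\nu+d/2}$, and we write $\|\cdot\|$ for its norm. We use three standard facts.

- Adding an element of this space gives an equivalent law.
- The conditional variance of a linear functional $l(f)$, given other linear functionals, is the supremum of $l(u)^2/\|u\|^2$ over the $u$ that they annihilate.
- A functional that is $C$-Lipschitz for $\|\cdot\|$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2C^2}$.

Let $B$ be the self-similar field with spectral density $c|\xi|^{-2\nu-d}$, defined modulo the space $\mathcal P$ of polynomials of degree at most $\nu$. For $\nu<1$ it is fBm, normalised by $B_0=0$ and $\mathbb E(B_s-B_t)^2=|s-t|^{2\nu}$.

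The difference of the two spectral densities is nonnegative and $O(|\xi|^{-2\nu-d-2})$ at infinity. Hence
$$B=f+f^\circ\pmod{\mathcal P},\tag{2}$$
with $f^\circ$ independent of $f$ and locally $C^\beta$ for all $\beta<\nu+1$. If $d=1$ and $\nu<1$, then $f^\circ$ is locally a Cameron–Martin function. The increments of $f$ and $B$ on bounded intervals then have equivalent laws.

## 3 Analysis

### 3.1 One input, ν ≥ 1/2

Put $\Lambda=1+d/dt$, so that $\Lambda^{-m}$ is convolution with $t^{m-1}e^{-t}1_{t>0}/\Gamma(m)$. We may write $\Lambda^{\nu+1/2}f=\dot W$ for a two-sided Brownian motion $W$.

Let $\phi$ be smooth with $\phi'>0$. Let $I$ be a bounded interval, placed in $(1,\infty)$ by stationarity. Take $\chi\in C_c^\infty(0,\infty)$ with $1_I\le\chi\le1$, and set
$$\Phi(t,a)=a+\chi(t)(\phi(a)-a),\qquad \rho_t=\partial_a\Phi(t,f(t))^{1/\nu},$$
$$\psi(t)=\int_0^t\rho_s\,ds,\qquad g(\psi(t))=\Phi(t,f(t)).$$
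Then (1) holds on $I$.

**Lemma 1.** *If $\nu\ge1/2$, then under the substitution $u=\psi(t)$,*
$$\Lambda^{\nu+1/2}g(u)\,du=\rho_t^{1/2}\,dW_t+b_t\,dt,$$
*where $b$ is adapted, vanishes for $t\le0$, and lies in $L^2(\mathbb R)$ almost surely.*

*Proof.* See Appendix A.1.

**Theorem 1.** *Let $d=1$ and $\nu\ge1/2$. For every smooth $\phi$ with $\phi'>0$, the law of $g$ is absolutely continuous with respect to $\mathbb P$. In particular, the prior is not rigid.*

*Proof.* By the Dambis–Dubins–Schwarz theorem, $\tilde W(\psi(t))=\int_0^t\rho^{1/2}dW$ defines a Brownian motion in the time-changed filtration. Extend it by $W$ to negative times. Lemma 1 says that $\Lambda^{\nu+1/2}g$ is the derivative of $\tilde W$ plus an adapted drift $\tilde b\in L^2$.

Stop the drift when $\int\tilde b^2$ reaches $n$. By Girsanov's theorem, the resulting law is equivalent to that of white noise. The events on which no stopping occurs increase to an event of probability one, so the unstopped law is absolutely continuous. Now apply $\Lambda^{-\nu-1/2}$.

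Any set of full measure therefore contains both $f$ and $g$ almost surely, and $\phi=\exp$ gives a nontrivial equivalence. ∎

### 3.2 One input, ν < 1/2

Let $L_f(a,J)$ be the occupation density of $f$ on an interval $J$. Fix $\gamma$ with $\frac12<\gamma<\min(1,\frac1{2\nu}-\frac12)$. We use two known almost sure properties of fBm, which pass to $f$ by Section 2.2.

- $L_f$ is jointly continuous, and $\gamma$-Hölder in $a$ locally uniformly in $J$ (Geman and Horowitz, 1980).
- Let $U_f(a,a',J)$ count the upcrossings of $[a,a']$ during $J$. By Das et al. (2023, Theorem 1.4), there is $c_\nu>0$ such that, simultaneously for all $a$ and all compact $J$,
$$\varepsilon^{1/\nu-1}U_f(a,a+\varepsilon,J)\to c_\nu L_f(a,J)\qquad(\varepsilon\downarrow0).\tag{3}$$

The first lemma lets us divide by occupation densities. We state it for general $d$ for later use.

**Lemma 2.** *Let $\nu<\min(1,d/2)$. Almost surely, $f$ has a continuous occupation density $L_f(\cdot,J)$ on every dyadic cube $J$. Moreover, for every open box $Q$ and every $a$ in the interior of $f(Q)$, some dyadic $J\subset Q$ has $L_f(a,J)>0$.*

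*Proof.* See Appendix A.2.

The second lemma evaluates cubic statistics. It holds for all test functions at once, because the warpings may depend on the path. For $\theta\in C_c^1$, $\ell\in C_c^\gamma$ and $p=(v_1,\dots,v_4,\sigma)\in\mathbb R^5$, write
$$L_\theta(a)=\int\theta(t)L_f(a,dt),\qquad F(v)=\delta^{-\nu}\big(f(t+\delta v)-f(t)\big),$$
$$P=F(v_1)F(v_2)F(v_3),\qquad D_\sigma(v)=\ell\big(f(t)+\sigma\delta^\nu F(v)\big)-\ell(f(t)).$$
Put $y(v)=-\frac12|v|^{2\nu}$, and let $c(p)$ be the sum of $y(v_1)\mathbb E[B_{v_2}B_{v_3}]$ over the three cyclic permutations of the indices. Stieltjes integrals of Hölder functions are Young integrals.

**Lemma 3.** *Let $\pi$ be a finite measure on $\mathbb R^5$ with compact support. Almost surely, the following limits hold along $\delta=2^{-n}$, for all $\theta$ and $\ell$ and all measurable families $(A_p)$ that are bounded in $C^\gamma$ and have a common compact support:*
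$$\delta^{-\nu}\iint\theta A_p(f)P\,dt\,d\pi\to\int c(p)\Big(\int L_\theta\,dA_p\Big)d\pi,\tag{4}$$
$$\delta^{-\nu}\iint\theta A_p(f)P\,D_\sigma(v_4)\,dt\,d\pi\to\int\sigma\,\mathbb E\Big[\prod_{j=1}^4B_{v_j}\Big]\Big(\int L_\theta A_p\,d\ell\Big)d\pi.\tag{5}$$

*Proof.* See Appendix A.3.

The third lemma shows that the skewness created by the two warpings does not cancel.

**Lemma 4.** *There is $w\in C_c^\infty(\mathbb R)$ with $\int wy=0$ and $\kappa:=\mathbb E[(\int wB)^2\mathcal Q(B)]>0$, where*
$$\mathcal Q(q)=\int q(v)\Big[w'(v)\int_0^vq+\Big(1+\frac\nu2\Big)w(v)q(v)\Big]dv.$$

*Proof.* See Appendix A.4.

**Theorem 2.** *If $d=1$ and $\nu<1/2$, the prior is rigid.*

*Proof.* Let (1) hold on $I$, and let $V$ be the interior of $f(I)$.

*Regularity.* Upcrossings are preserved:
$$U_f(a,a',J)=U_g(\phi(a),\phi(a'),\psi J).$$
Near any level in $V$, Lemma 2 makes $L_f(\cdot,J)$ and $L_g(\phi(\cdot),\psi J)$ positive for a large enough compact $J\subset I$. By (3), $\phi$ has there a continuous positive right derivative, given by
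$$L_g(\phi(a),\psi J)=\phi'(a)^{1/\nu-1}L_f(a,J).$$
So $\phi$ is $C^1$, and then $\phi'$ is locally $C^\gamma$ on $V$. By (3) again, the identity holds for every compact $J\subset I$. Multiplying by $\phi'(a)$ and integrating gives
$$|\psi J|=\int_J\rho(f(t))\,dt,\qquad\rho=(\phi')^{1/\nu}.\tag{6}$$
It remains to prove that $\rho$ is locally constant on $V$.

*The statistic, computed from $g$.* Fix $a_*\in V$ and choose $\theta\in C_c^1(I\cap f^{-1}V)$ with $L_\theta(a_*)>0$. For $h\in C_c^\gamma(V)$, set
$$T_\delta(u)=\delta^{-\nu}\int w(v)\big(g(u+\delta v)-g(u)\big)dv,$$
$$S_\delta=\delta^{-\nu}\int\theta(\psi^{-1}u)\,h(\phi^{-1}(g(u)))\,T_\delta(u)^3\,du.$$
Since $\int wy=0$, the limit (4) applied to $g$ gives $S_\delta\to0$.

*The statistic, computed from $f$.* Take $\ell\in C_c^\gamma$ equal to $\log\rho$ near $f(\operatorname{supp}\theta)\cup\operatorname{supp}h$. Abbreviate $\rho(f(t))$ to $\rho$, and put $w_\rho(v)=\rho^{1+\nu}w(\rho v)$. Changing variables by (1) and (6),
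$$T_\delta(\psi(t))=\int w_\rho\Big(\int_0^ve^{D_1}\Big)e^{D_1(v)}F(v)\int_0^1e^{\nu D_\sigma(v)}d\sigma\,dv.$$
For every $\varepsilon>0$, we have uniformly $F=O(\delta^{-\varepsilon})$ and $D_\sigma=O(\delta^{\gamma\nu-\varepsilon})$. Since $2\gamma>1$, terms quadratic in $D$ are $o(\delta^\nu)$. Therefore
$$S_\delta=\delta^{-\nu}\int\theta\cdot(h\rho)(f)\,(X^3+3X^2Y)\,dt+o(1),$$
where $X=\int w_\rho F$ and
$$Y=\int F(v)\Big[w_\rho'(v)\int_0^vD_1+w_\rho(v)D_1(v)+\nu w_\rho(v)\int_0^1D_\sigma(v)\,d\sigma\Big]dv.$$

For fixed $v$, both $w_\rho(v)$ and $w_\rho'(v)$ are $C^\gamma$ functions of the level $f(t)$. Each term thus has the form (4) or (5). The measures $\pi$ are Lebesgue measures on cubes of integer size in finitely many affine subspaces, so only countably many are needed.

The term $X^3$ contributes zero, because $\int w_\rho y=0$ for every $\rho$. In the other term, (5) replaces $F$ by $B$ and $D_\sigma$ by $\sigma B$. By self-similarity, the resulting expectation of $X^2Y$ is $\rho^{-\nu}\kappa$. Hence
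$$0=\lim S_\delta=3\kappa\int L_\theta\,h\,\rho^{1-\nu}\,d\ell.$$
Every smooth function supported near $a_*$ has the form $L_\theta h\rho^{1-\nu}$, so $\log\rho$ is constant near $a_*$. ∎

### 3.3 Several inputs

With several inputs, the coordinates calibrate one another. Write $f_{s,k}(v)=2^{k\nu}f(s+2^{-k}v)$. Call $s$ **typical** for $f$ if the empirical law of $f_{s,1},\dots,f_{s,n}$ converges weakly, in $C(\mathbb R^d)/\mathcal P$, to the law of $B$.

**Lemma 5.** *Almost surely, almost every $s$ is typical.*

*Proof.* The sequence $(B_{s,k})_k$ is stationary and Gaussian. Its covariances tend to zero, so it is ergodic. In (2), $f^\circ_{s,k}\to0$ modulo $\mathcal P$ by Taylor's theorem. Apply the ergodic theorem and Fubini's theorem. ∎

For rough fields we also need an ordinal estimate of the width of a strip. Given compact intervals $I,J$ and $z\in\mathbb R^{d-2}$, let $N_f(I,J,z)$ be the largest number of non-overlapping intervals $[t,t']\subset J$ with
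$$\max_{x\in I}f(x,t,z)<\min_{x\in I}f(x,t',z).\tag{7}$$

**Lemma 6.** *Let $d\ge2$ and $\nu<1$. Almost surely, for every nondegenerate $J$, the quantity $\liminf_{\varepsilon\downarrow0}\varepsilon N_f([x,x+\varepsilon],J,z)$ is positive for every $(x,z)$ and finite for almost every $(x,z)$. The same holds after permuting the coordinates.*

*Proof.* See Appendix A.5.

**Theorem 3.** *If $d\ge2$ and $\nu\ne1$, the prior is rigid.*

*Proof for $\nu<1$.* The count $N$ is preserved by (1). Use the upper bound of Lemma 6 for $f$ at $(x,z)$, and the lower bound for $g$ at the image of that point. This gives $\psi_1'(x)>0$ for almost every $x$, so $\psi_1^{-1}$ is absolutely continuous. By symmetry, so are all the $\psi_i$ and their inverses.

By Lemma 2, a Borel set $E\subset f(Q)$ is null exactly when $Q\cap f^{-1}E$ is null. The same is true for $g$. Hence $\phi$ preserves null sets and is absolutely continuous.

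For almost every $s$, the derivatives $A=D\psi(s)$ and $\phi'(f(s))$ therefore exist, $s$ is typical for $f$, and $\psi(s)$ is typical for $g$. Rescale (1) at $s$. The empirical laws are tight, so the warpings may be replaced by their derivatives in the limit. Thus $B\circ A$ and $\phi'(f(s))B$ have the same law, which gives
$$\psi_i'(s_i)^\nu=\phi'(f(s))\quad\text{for all }i.$$
As $d\ge2$, the $\psi_i'$ equal one constant $r$ almost everywhere. Then $\phi'=r^\nu$ almost everywhere. ∎

*Proof for $\nu>1$.* Let $V$ be the open set of $s\in Q$ at which no $\partial_if(s)$ and no $\partial_ig(\psi(s))$ vanishes.

*Density.* Take distinct rational points $z_1,\dots,z_m\in\mathbb R^{d-1}$. The curve $x\mapsto(\partial_if(x,z_l))_{l\le m}$ is stationary, has a nondegenerate Gaussian marginal, and is $\eta_0$-Hölder for some $\eta_0>0$ independent of $m$. If $m\eta_0>1$, a union bound on a fine grid shows that it almost surely avoids the origin. So no partial derivative vanishes on a relatively open part of any hyperplane $\{s_j=x\}$. Consequently $V$ is dense in every slice $Q\cap\{s_j=x\}$.

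*Regularity.* Let $s\in V$. The level curve through $s$ in the first two coordinates is locally a graph over the first. It therefore contains a point $s'\in V$ such that the monotone map $\psi_1$ is differentiable at $s_1'$.

Restricting (1) to the first coordinate line through $s'$ shows that $\phi$ is differentiable at $f(s')=f(s)$. Restricting to the coordinate lines through $s$ then shows that each $\psi_i$ is differentiable at $s_i$, with
$$\phi'(f(s))\,\partial_if(s)=\psi_i'(s_i)\,\partial_ig(\psi(s)).\tag{8}$$
Eliminate $\phi'$ between indices $i\ne j$ and vary only $s_j$. This gives a differential equation for $\psi_j$ whose right-hand side is the constant $\psi_i'(s_i)$ times a $C^{\beta-1}$ function of $(s_j,\psi_j)$, for any $1<\beta<\nu$. The constant is nonzero because $\psi_j$ is strictly increasing. Hence $\psi$ is a $C^\beta$ diffeomorphism near $s$, and by (1), $\phi$ is $C^\beta$ near $f(s)$.

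*Linearisation.* Choose a non-integer $\beta\in(1,\nu)$ such that $\beta+\eta>\nu$, where $\eta=\min(\beta-1,1)$. For $C^\beta$ maps $u,v$ with $v(0)=0$,
$$u(v(x))=Du(0)v(x)+u(Dv(0)x)+\text{polynomial}+O(|x|^{\beta+\eta}),\tag{9}$$
with a polynomial of degree at most $\nu^2$. This is a pointwise version of the paralinearisation of Bony and Alinhac. To check it, split each map into its Taylor polynomial $P$ and remainder $R$. Then
$$P_u(v)=P_u(P_v)+Du(0)R_v+O(|x|^{\beta+1}),$$
$$R_u(v(x))-R_u(Dv(0)x)=O(|x|^{\beta-1}|x|^{1+\eta}).$$

Apply (9) to both sides of (1) at $s\in V$, and put $A=D\psi(s)$. Let $w=\partial_1^N\partial_2\partial_e\omega$, where $\omega\in C_c^\infty$, $N>\nu^2+d$ and $0\ne e\perp\nabla f(s)$. This $w$ annihilates the polynomials in (9), all functions of one coordinate, and all functions of $\nabla f(s)\cdot x$. Therefore
$$\phi'(f(s))\int w\,f_{s,k}-\int w\,(g_{\psi(s),k}\circ A)\to0.$$
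For almost every $s\in V$, both $s$ and $\psi(s)$ are typical. Comparing the variances of the limiting laws,
$$\int|\hat w(\xi)|^2\Big(\phi'(f(s))^2|\xi|^{-2\nu-d}-(\det A)^{-1}|A^{-1}\xi|^{-2\nu-d}\Big)d\xi=0.$$
Concentrating $\hat\omega$ at a generic pair $\pm\xi$ shows that the bracket vanishes. Hence $A=r\,\mathrm{Id}$ and $\phi'(f(s))=r^\nu$, with $r=r(s)$.

By continuity, $\psi_i'(s_i)=\psi_j'(s_j)$ throughout $V$. So $\psi_i'$ is locally constant on the projection of $V$, which is all of $I_i$. Thus $\psi(s)=rs+s_0$. By (8), the $C^1$ function $g\circ\psi-r^\nu f$ has zero gradient on the dense set $V$, so it is constant. ∎

## 4 Concluding comments

For the Matérn 3/2 kernel used by Picheny et al., the ranks of a dense design fix the latent function up to trivial equivalence when $d\ge2$. In particular, they fix all ratios of latent regrets. When $d=1$ they do not, and within the Matérn family uniqueness requires a kernel rougher than the exponential one.

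These results concern identifiability from noiseless ranks. They do not establish that a particular variational fit converges. The case $d\ge2$, $\nu=1$ also remains open: the paths are not $C^1$, and their increments carry a logarithmic factor that the proofs of Lemmas 2 and 6 do not handle.

## Appendix A.1: Proof of Lemma 1

Write $\nu+\frac12=k+\alpha$, with $k\ge1$ an integer and $0\le\alpha<1$. Let $Z$ and $\tilde Z$ be primitives of $\Lambda^kf$ and $\Lambda^kg$.

Since $\partial_u=\rho^{-1}\partial_t$, the quantity $g^{(k-1)}(\psi(t))$ is a smooth function of $(t,f,\dots,f^{(k-1)})$. Its derivative in the last variable is $\rho^{\nu-k+1}=\rho^{\alpha+1/2}$. Itô's formula if $\alpha=0$, and Young's chain rule if $\alpha>0$, give
$$d\tilde Z(\psi(t))=\rho_t^{\alpha+1/2}dZ_t+e_t\,dt.\tag{10}$$
Here $e_t$ is a smooth function of the same variables and vanishes off $\operatorname{supp}\chi$. If $\alpha=0$, then $dZ=dW$ and the proof is complete.

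Let $\alpha>0$, and choose
$$\tfrac{1+\alpha}2<\beta<\min(\alpha+\tfrac12,1).$$
Then $\beta>\max(\alpha,\frac12)$, and $Z,\rho,e$ are locally $\beta$-Hölder. The seminorms of $Z$ on unit intervals grow at most polynomially. Constants below may be random.

Put $j(r)=\frac{\alpha}{\Gamma(1-\alpha)}e^{-r}r^{-1-\alpha}$. The identity $(1+p)^\alpha=1+\int_0^\infty(1-e^{-pr})j(r)dr$ gives, for locally $\beta$-Hölder $z$ of polynomial growth,
$$\Lambda^\alpha z(t)=\lim_{\varepsilon\downarrow0}\Big[\frac{\varepsilon^{-\alpha}z(t)}{\Gamma(1-\alpha)}-\int_{-\infty}^{t-\varepsilon}j(t-s)z(s)\,ds\Big].\tag{11}$$
In particular, the term $e$ in (10) contributes an adapted, bounded, exponentially decaying drift.

For the other term, first let $z$ be smooth and put $\tilde z(\psi(t))=\rho_t^{\alpha-1/2}z(t)$. Apply (11) to $\tilde z$ with the cutoff $\psi(t)-\psi(t-\varepsilon)=\rho_t\varepsilon(1+O(\varepsilon^\beta))$. As $\beta>\alpha$, we obtain
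$$\rho_t\,\Lambda^\alpha\tilde z(\psi(t))=\rho_t^{1/2}\Lambda^\alpha z(t)+\int_{-\infty}^tR(t,s)z(s)\,ds,\tag{12}$$
where
$$R(t,s)=\rho_t^{1/2}j(t-s)-\rho_t\rho_s^{\alpha+1/2}j(\psi(t)-\psi(s)).$$

The mean of $\rho$ over $[s,t]$ is $\beta$-Hölder in $s$. Hence $(t-s)^{1+\alpha}R(t,s)$ is $\beta$-Hölder in $s$, and it vanishes at $s=t$. For $h\le1$, Young's inequality then gives, locally uniformly in $t$,
$$\Big|\int_{t-2h}^{t-h}R(t,s)\,dZ_s\Big|\le Ch^{2\beta-1-\alpha}.$$
This is summable over dyadic $h$.

On a unit interval at distance $r\ge1$ from $t$, the $C^\beta$ norm of $R(t,\cdot)$ is $O(e^{-r})$. Also, $R(t,s)=0$ if $[s,t]$ misses $\operatorname{supp}\chi$. So $\int_{-\infty}^tR(t,s)dZ_s$ is adapted, locally bounded, zero for $t\le0$, and exponentially decaying.

Finally, apply (12) to mollifications of $\dot Z$ and integrate against a test function of $\psi(t)$. The same bounds justify passing to the limit, and $\Lambda^\alpha\dot Z=\dot W$. Since $\beta>1/2$, the integral of $\rho^{1/2}$ against $W$ is a Young integral and equals the Itô integral. ∎

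## Appendix A.2: Proof of Lemma 2

*One cube.* Fix $\gamma>1/2$ with $\nu(2\gamma+1)<d$. For a closed dyadic cube $J$ of side $h\le1$, let $J'$ be the concentric cube of side $h/2$. Set
$$O_J=h^{-\nu}\operatorname{osc}_Jf,\qquad X_J=\int(1+\lambda^2)^\gamma\Big|h^{-d}\int_{J'}e^{i\lambda h^{-\nu}f(s)}ds\Big|^2d\lambda.$$
Let $s,t\in J'$. A bump of height one at $s$ and radius $c|s-t|$ has Cameron–Martin norm $O(|s-t|^{-\nu})$. So, given $f$ outside the interior of $J$, the variance of $f(s)-f(t)$ is at least $c|s-t|^{2\nu}$. Expanding the square,
$$\mathbb E[X_J\mid f\text{ outside }\operatorname{int}J]\le C\iint_{[0,1]^{2d}}|s-t|^{-\nu(2\gamma+1)}ds\,dt=:C_0<\infty.\tag{13}$$
The same computation without conditioning shows that $L_f(\cdot,J)$ lies in $H^\gamma$, and so is continuous.

Suppose $X_J,O_J\le K$. The rescaled occupation density of $J'$ then has mass $2^{-d}$, support of diameter at most $K$, and bounded Hölder norm. Thus $L_f(\cdot,J)>0$ on an interval of length $c_Kh^\nu$, where we take $c_K\le1$.

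*Many scales.* Fix a dyadic cube $J_0$, and let
$$E=\{a\in f(J_0):L_f(a,J_0)=0\}.$$
Consider a chain $J_0\supset\dots\supset J_n$ of successive dyadic cubes, and choose a sibling $J_k^*\ne J_k$ for each $k\ge1$. These siblings have disjoint interiors. By (13), the probability that $X_{J_k^*}>K$ for at least $n/4$ indices is at most $2^n(C_0/K)^{n/4}$.

The seminorm $(\sum_{k<n}O_{J_k}^2)^{1/2}$ has mean $O(\sqrt n)$. Its Cameron–Martin Lipschitz constant is bounded, by the embedding $H^{\nu+d/2}\subset B^\nu_{\infty,2}$. It therefore exceeds $(C+x)\sqrt n$ with probability at most $2e^{-cx^2n}$.

There are $2^{nd}$ chains. So for a large deterministic $K$, almost surely for all large $n$, every chain has at least $n/2$ indices with $X_{J_k^*}\le K$ and $O_{J_{k-1}}\le K/2$. Let $r_k$ be the $\nu$-th power of the side of $J_k$. At each such index, every $a\in f(J_n)$ lies within $Kr_k$ of an interval of length $c_Kr_k$ that misses $E$.

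This is mean porosity, which bounds dimension (Koskela and Rohde, 1997); we include the argument. Let $\mathcal F$ consist of the dyadic intervals $D$, with $|D|\le1$, that meet $E$ and lie within $2K|D|/c_K$ of an interval of length $|D|$ missing $E$. Points in the middle third of that interval are at distance comparable to $|D|$ from $E$, so each point serves boundedly many $D$. Hence
$$\sum_{D\in\mathcal F,\,D\subset D_0}|D|\le C|D_0|\quad\text{for every dyadic }D_0.$$
By the John–Nirenberg inequality, the points lying in at least $m$ members of $\mathcal F$ have measure $O(e^{-cm})$. Every dyadic interval of length at most $c_Kr_n/2$ that meets $E$ lies in at least $c'n$ members. So $E$ has upper box dimension at most $1-\eta$, for a deterministic $\eta>0$ independent of $J_0$.

*Many cubes.* Take $m>1/\eta$ disjoint closed dyadic cubes, with corresponding sets $E_1,\dots,E_m$. The set of $x\in\mathbb R^m$ with $\bigcap(E_i+x_i)\ne\emptyset$ has dimension at most $1+m(1-\eta)<m$, so it is null. Adding to $f$ a smooth compactly supported function equal to $x_i$ on the $i$-th cube gives an equivalent law. By Fubini's theorem, $\bigcap E_i=\emptyset$ almost surely.

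The lemma follows for every $a$ such that $Q\cap f^{-1}(a)$ is infinite. If $d\ge2$, this set disconnects $Q$, so it is infinite.

*The case $d=1$.* A finite level set at an interior level would contain a point of local increase or decrease. By symmetry and Section 2.2, it suffices to show that $B$ has no point of increase.

Fix $r>0$ and $\beta<\nu$. Suppose $B\le B_t$ on $[t-2r,t]$ and $B\ge B_t$ on $[t,t+2r]$. For small $\delta$, Hölder continuity shows that the nearest $t'\in\delta\mathbb Z$ satisfies
$$\sup_{|v|\le r}Y_v\le\delta^\beta,\qquad Y_v=-\operatorname{sgn}(v)(B_{t'+v}-B_{t'}).$$
For fixed $t'$, the two halves of $Y$ have nonpositive cross-covariances, since $2\nu<1$. Molchan (1999) proved that $\Pr(\sup_{[0,1]}B\le x)=x^{(1-\nu)/\nu+o(1)}$ as $x\downarrow0$. By Slepian's inequality, the displayed event has probability at most $\delta^{2\beta(1-\nu)/\nu+o(1)}$. This is $o(\delta)$ for $\beta$ near $\nu$. A union bound over $t'$ in a bounded interval finishes the proof. ∎

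## Appendix A.3: Proof of Lemma 3

The statement is local and unaffected by adding a constant to $f$, so we may take $f=B$. Define
$$M(\zeta,\mu)=1_{|\zeta|\le1}\,\mathbb E\Big[e^{i\mu(B_{v_4}+i\zeta y(v_4))}\prod_{j=1}^3\big(B_{v_j}+i\zeta y(v_j)\big)\Big].$$

*A variance bound.* We claim that, uniformly in $\omega,\lambda,\mu\in\mathbb R$ and bounded $v_j$,
$$\mathbb E\Big|\int_{-T}^Te^{i\omega t+i\lambda f(t)}\big(Pe^{i\mu F(v_4)}-M(\lambda\delta^\nu,\mu)\big)dt\Big|^2\le C\delta.\tag{14}$$
Put $\zeta=\lambda\delta^\nu$. Let $G_n$ be the bracket in (14), evaluated on the increments $B_{n+v}-B_n$. By scaling, it suffices to bound $\int_0^\infty|K(n)|dn$, where
$$K(n)=\mathbb E[e^{i\zeta B_n}G_n\overline{G_0}].$$
In both cases below $K$ is uniformly bounded, so only large $n$ matter.

If $|\zeta|>1$, condition on the increments within $[-n/3,n/3]$ and within $[2n/3,4n/3]$. The conditional variance of $B_n$ is $cn^{2\nu}$. Here $c>0$, because a Cameron–Martin function can take different constant values on the two intervals. Thus $|K(n)|\le Ce^{-cn^{2\nu}/2}$.

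If $|\zeta|\le1$, Cauchy's formula in $z_1,z_2,z_3$ and Minkowski's inequality let us replace the bracket by $e^{iN}-m$. Here $|z_j|=1$ and
$$N=\mu F(v_4)+\sum_{j\le3}z_jF(v_j),\qquad m=\exp\big(-\tfrac12\mathbb EN^2-\zeta N[y]\big),$$
where $N[y]$ is $N$ with $F$ replaced by $y$. With $x=1+|\mu||v_4|^\nu$, we have $|m|+|\partial_\mu m|\le Ce^{-x^2/4}$. In particular, $M$ and $\partial_\mu M$ are bounded. For large $n$,
$$\mathbb E[B_n(B_{n+v}-B_n)]=y(v)+O(|v|n^{2\nu-1}),$$
$$\mathbb E[B_nB_v]=-y(v)+O(|v|n^{2\nu-1}),$$
$$\mathbb E[(B_{n+v}-B_n)B_{v'}]=O(|vv'|n^{2\nu-2}).$$
The Gaussian characteristic function now gives
$$K(n)=e^{-\zeta^2n^{2\nu}/2}|m|^2\big[e^{a_1+a_2}(e^{a_3}-1)+(e^{a_1}-1)(e^{a_2}-1)\big],$$
with $|a_1|,|a_2|\le Cx|\zeta|n^{2\nu-1}$ and $|a_3|\le Cx^2n^{2\nu-2}$. Beyond a fixed $n_0$, we have $\sum|a_j|\le x^2/4$. Hence
$$|K(n)|\le Ce^{-\zeta^2n^{2\nu}/2}(1+\zeta^2n^{2\nu})\,n^{2\nu-2}\le Cn^{2\nu-2}.$$
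This is integrable, which proves (14).

*Uniformity.* Fix $\gamma'\in(\frac12,\gamma)$. Write $A_p(a)=\int\hat A_p(\lambda)e^{i\lambda a}d\lambda$, and expand $\ell$ and $\theta$ in the same way, with $\operatorname{supp}\theta\subset[-T,T]$ and $T$ an integer. In (5), replace each factor $Pe^{i\mu'F(v_4)}$ by the corresponding value of $M$.

Apply Cauchy–Schwarz in the three frequencies, using the integrable weight $(1+|\cdot|)^{-2\gamma'}$ in each. The replacement costs at most
$$\|\theta\|_{H^{\gamma'}}\,\|\ell\|_{H^{\gamma'}}\,\sup_p\|A_p\|_{H^{\gamma'}}\;\delta^{-\nu}R_\delta.$$
The random variable $R_\delta$ does not depend on $\theta$, $\ell$ or $A$, and (14) gives $\mathbb ER_\delta\le C\delta^{1/2}$. Since $\nu<1/2$, almost surely $\delta^{-\nu}R_\delta\to0$ along $\delta=2^{-n}$.

*The limit.* Put $\tilde L(\lambda)=\int e^{i\lambda a}L_\theta(a)da$ and $\zeta=(\lambda+\mu)\delta^\nu$. What remains is the $\pi$-integral of
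$$\iint\hat A_p(\lambda)\hat\ell(\mu)\tilde L(\lambda+\mu)\,\delta^{-\nu}\big[M(\zeta,\sigma\mu\delta^\nu)-M(\zeta,0)\big]d\lambda\,d\mu.$$
The integrand is dominated by $C|\mu\,\hat A_p(\lambda)\hat\ell(\mu)\tilde L(\lambda+\mu)|$. Its integral is bounded uniformly in $p$, because $A_p,\ell,L_\theta\in H^{\gamma'}$ and
$$|\mu|\le|\mu|^{1/2}\big(|\lambda|^{1/2}+|\lambda+\mu|^{1/2}\big).$$
Dominated convergence and $\partial_\mu M(0,0)=i\,\mathbb E\prod_{j\le4}B_{v_j}$ give (5). The same argument without $\ell$ gives (4), using $M(\zeta,0)=i\zeta c(p)+O(|\zeta|^3)$ for $|\zeta|\le1$. ∎

## Appendix A.4: Proof of Lemma 4

For $\omega\in C_c^\infty$, put $w=\omega''$, $\tilde q=\omega'*y$ and $q=\tilde q'=w*y$. Since $\tilde q\to0$ at $\pm\infty$, the function $q$ has a zero. After translating $\omega$ we may assume that $\int wy=q(0)=0$. Then $q(v)=\mathbb E[B_v\int wB]$, and Wick's formula gives
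$$\kappa=\mathbb E\Big(\int wB\Big)^2\,\mathbb E\mathcal Q(B)+2\mathcal Q(q).$$
Because $\int_0^v\mathbb E[B_vB_r]dr=\frac12v|v|^{2\nu}$, the mean $\mathbb E\mathcal Q(B)$ is a multiple of $\int wy$, and so vanishes. Also $\int wq'=0$, since $y$ is even. Integrating by parts,
$$\frac\kappa2=\int w\Big(\frac\nu2q^2-q'\tilde q\Big).\tag{15}$$
The right-hand side is invariant under translation of $\omega$, so it suffices to make it positive for some $\omega$.

Take
$$\omega=-\chi(v/R)\,(\cos v+2^{2\nu-1}\cos2v),$$
with $0\le\chi\in C_c^\infty$ nonzero, and let $R\to\infty$. The map $\omega\mapsto\tilde q$ has the locally integrable Fourier multiplier $ic_1\xi|\xi|^{-2\nu-1}$, with $c_1>0$. Up to uniform errors $o(1)$,
$$w=\chi(v/R)(\cos v+2^{2\nu+1}\cos2v),\qquad q=c_1\chi(v/R)(\cos v+\cos2v),$$
$$\tilde q=c_1\chi(v/R)(\sin v+\tfrac12\sin2v),\qquad -q'=c_1\chi(v/R)(\sin v+2\sin2v).$$
Averaging the trigonometric products shows that the right-hand side of (15), divided by $R$, tends to
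$$\frac{c_1^2}8\Big(\int\chi^3\Big)\big[5+2\nu-(2-\nu)2^{2\nu+1}\big].$$
The bracket equals $1$ at $\nu=0$ and $0$ at $\nu=1/2$. It is concave between them, because $(2-\nu)\log4>2$ there. It is therefore at least $1-2\nu>0$. ∎

## Appendix A.5: Proof of Lemma 6

By monotonicity it suffices to treat a fixed rational interval $J$.

*Lower bound.* For a cube $S$ of side $h$, let $S^-$ and $S^+$ be its lower and upper faces in the second coordinate. Set
$$\xi_S=\min\Big(1,\;h^{-\nu}\big(\min_{S^+}f-\max_{S^-}f\big)_+\Big).$$
By (2), $\mathbb E\xi_S$ converges as $h\to0$ to the corresponding expectation for $B$. That limit, $2p$ say, is positive, since the support of $B$ on the unit cube contains the second coordinate function.

Choose $q\ge2$ with $\nu+d/q<1$. Morrey's inequality and the embedding $H^{\nu+d/2}\subset W^{\nu+d/q,q}$ give, for cubes with disjoint interiors,
$$\sum_S(h^{-\nu}\operatorname{osc}_Su)^q\le C\|u\|^q.$$
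The average of $\xi_S$ along a column of $n\asymp|J|/h$ cubes over $J$ is therefore $Cn^{-1/q}$-Lipschitz. For small $h$, it is below $p$ with probability at most $2e^{-cn^{2/q}}$.

Take a union bound over $h=2^{-k}$ and over the polynomially many columns in a bounded region with corners in $(h/2)\mathbb Z^d$. Almost surely, for small $h$, each column has at least $pn$ cubes with $\xi_S>0$. Every segment $[x,x+\varepsilon]\times\{z\}$ in the region lies in the cross-section of such a column with $2\varepsilon\le h<4\varepsilon$. Each of those cubes supplies an interval satisfying (7).

*Upper bound.* Cut $J$ into pieces of length at most $\varepsilon$. Each cut destroys at most one counted interval. By Fatou's lemma and Fubini's theorem, it suffices to bound the expected count in one square of side $\varepsilon$, uniformly in $\varepsilon$.

Rescale the square to $[0,1]^2$ and the field by $\varepsilon^{-\nu}$, and call the result $F$. For $0<\beta<\nu$, its $\beta$-Hölder seminorm $A$ has uniformly bounded moments. Put $\omega=\min_t\operatorname{osc}F(\cdot,t)$. Evaluating at a minimiser of $F(\cdot,t)$ shows that (7) forces $A|t'-t|^\beta\ge\omega$. So the count is at most $(A/\omega)^{1/\beta}$.

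Suppose $\omega\le\zeta<1$ and $A\le1/\zeta$. Then for some $t$ in a grid of mesh $\zeta^{2/\beta}$, the $m$ variables $F(j/m,t)-F(0,t)$, $1\le j\le m$, are all at most $3\zeta$ in modulus. Their joint density is bounded uniformly in $\varepsilon$, by the bump function argument of Appendix A.2. Thus, for every $m$,
$$\Pr(\omega\le\zeta)\le\Pr(A>1/\zeta)+C_m\zeta^{m-2/\beta}.$$
All negative moments of $\omega$ are therefore uniformly bounded, and so is the expected count. ∎
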